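\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathbb A}
\newcommand{\D}{\mathrm D}
\newcommand{\BB}{\mathcal B}
\newcommand{\CC}{\mathcal C}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\MM}{\mathcal M}
\newcommand{\NN}{\mathcal N}
\newcommand{\sS}{\mathcal S}
\newcommand{\TT}{\mathcal T}
\newcommand{\UU}{\mathcal U}
\newcommand{\VV}{\mathcal V}
\newcommand{\sT}{\mathsf T}
\newcommand{\sN}{\mathsf N}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\curl}{curl}
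\DeclareMathOperator{\diag}{diag}

\title[Four modes and a lattice criterion]{Approximate controllability for Navier--Stokes equations in 3D cylinders under Lions boundary conditions: four modes and a lattice criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Navier--Stokes equations in a rectangular 3D cylinder, under Lions boundary conditions, are forced along finitely many separated Stokes eigenfunctions, called modes. For all side lengths we give a saturating set of four modes and show that three modes never suffice. If all modes with index in a finite set are forced, approximate controllability holds exactly when this set contains zero and, together with its reflections, generates $\Z^3$. The same criterion holds for every finite set of modes that contains a planar roll.
\end{abstract}
\maketitle

\section{Introduction}
Let $L_1,L_2,L_3>0$ and $\Omega=(0,L_1)\times(0,L_2)\times(\R/2L_3\Z)$. We study the controlled system
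\begin{align*}
\partial_tu+\langle u\cdot\nabla\rangle u-\nu\Delta u+\nabla\varpi+h&=\eta,&\diver u&=0&&\text{in }(0,T)\times\Omega,\\
u\cdot\mathbf n&=0,&\mathbf n\times\curl u&=0&&\text{on }(0,T)\times\partial\Omega.
\end{align*}
Here $u$ is the velocity, $\varpi$ the pressure, $\nu>0$ the viscosity, $\mathbf n$ the outward normal, $h$ a given force, and $\eta$ the control.

Let $H$ be the space of divergence-free $L^2$ fields tangent to $\partial\Omega$, and let $\Pi$ be the orthogonal projection onto $H$. Put $V=H\cap H^1$, and let $\D(A)$ consist of the fields in $H\cap H^2$ with $\mathbf n\times\curl u=0$ on $\partial\Omega$. With $Au=-\nu\Delta u$ and $B(u,v)=\Pi\langle u\cdot\nabla\rangle v$, the system becomes
\begin{equation}\label{sys}
\dot u+Au+B(u,u)+h=\eta,\qquad u(0)=u_0\in V,
\end{equation}
where $h\in L^2_{\rm loc}([0,\infty),H)$. Solutions are always strong, that is, they belong to $C([0,T],V)\cap L^2((0,T),\D(A))$.

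\subsection{Saturating sets and approximate controllability}
Write $\BB(a,b)=B(a,b)+B(b,a)$. For a finite set $\CC$ of trigonometric polynomials in $\D(A)$, the definition of Phan and Rodrigues \cite{PR} takes the following form.

\begin{definition}
Put $\GG^0=\linspan\CC$ and $\GG^{j+1}=\GG^j+\linspan\BB(\CC,\GG^j)$. The set $\CC$ is \emph{$({\tt L},\D(A))$-saturating} if $\bigcup_j\GG^j$ is dense in $H$.
\end{definition}

\begin{definition}
Let $E\subset\D(A)$ be finite-dimensional. System \eqref{sys} is \emph{$E$-approximately controllable in time $T$} if, for all $u_0,\hat u\in V$ and $\e>0$, some $\eta\in L^\infty((0,T),E)$ produces a solution on $[0,T]$ with $|u(T)-\hat u|_V<\e$.
\end{definition}

Control by saturation is due to Agrachev and Sarychev \cite{AS05,AS06}. Shirikyan \cite{Shi} adapted it to the 3D equations. On tori the relevant sets of frequencies are known: see Hairer and Mattingly \cite{HM} for the 2D case. Nersesyan \cite{Ner} proved that, for mean-zero flows on the 3D torus, forcing all Fourier modes with frequencies in $\pm K$ gives approximate controllability if and only if $K$ generates $\Z^3$. He also found a control space of dimension six. Recently Buffe, Duca and Parada \cite{BDP} obtained approximate controllability on tori with finitely many localized forces, which are not eigenfunctions.

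Under Lions boundary conditions the known 3D results are explicit examples. Phan and Rodrigues \cite{PR} showed that a $({\tt L},\D(A))$-saturating set yields controls in $\GG^1$, and gave such a set with $81$ elements in a 3D rectangle. For the cylinder $\Omega$, Phan \cite{Phan} gave one with $355$ elements and a reduced one with $260$. Both papers leave the minimal number aside. The difficulty caused by the walls is that two eigenfunctions interact to produce up to eight frequencies at once, and these have to be separated.

\subsection{The main contribution}
We call \emph{modes} the separated eigenfunctions \eqref{modes} below, which include those used in \cite{Phan}. The following results hold for all $L_1,L_2,L_3$.
\begin{itemize}
\item An explicit set of four modes is $({\tt L},\D(A))$-saturating, and no set of three modes is (Theorem \ref{T:four}).
\item Suppose that a finite set $\CC$ of modes contains a planar roll, or both polarizations of an index without zero entries. Then approximate controllability, with controls in $\GG^0=\linspan\CC$, is equivalent to an arithmetic condition on the indices (Theorem \ref{T:crit}).
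\item When all modes with index in a finite set $K$ are forced, this gives a necessary and sufficient condition with no further hypothesis. It also shows that the least number of modes that control the system is four (Corollary \ref{C:K}).
\end{itemize}
The proofs in \cite{PR,Phan} generate every eigenfunction exactly. With fewer than six modes this is impossible, because of the circulations along the four edges of $\Omega$ (Section \ref{S:final}). We therefore use limits as well as linear algebra. For the criterion, we first show that viscosity makes the set of admissible directions closed under a weak convergence. We then separate frequencies by comparing two paths around a cell of the frequency lattice, and by averaging over rapidly oscillating shear flows.

Section \ref{S:pre} collects the tools. The four modes are treated in Section \ref{S:four} and the criterion in Section \ref{S:crit}. Section \ref{S:final} contains complements.

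\section{Preliminaries}\label{S:pre}

\subsection{A system of eigenfunctions}
For $k\in\N^3$, where $\N=\{0,1,\dots\}$, put $k^L=(\pi k_i/L_i)_{i=1}^3$, ${\rm S}_i=\sin(k^L_ix_i)$ and ${\rm C}_i=\cos(k^L_ix_i)$. A \emph{mode} with \emph{index} $k$ and \emph{polarization} $w\in\R^3$, $w\cdot k^L=0$, is a nonzero field of one of the forms
\begin{equation}\label{modes}
Y^k_w=\begin{pmatrix}w_1{\rm S}_1{\rm C}_2{\rm C}_3\\w_2{\rm C}_1{\rm S}_2{\rm C}_3\\w_3{\rm C}_1{\rm C}_2{\rm S}_3\end{pmatrix},\qquad
Z^k_w=\begin{pmatrix}w_1{\rm S}_1{\rm C}_2{\rm S}_3\\w_2{\rm C}_1{\rm S}_2{\rm S}_3\\-w_3{\rm C}_1{\rm C}_2{\rm C}_3\end{pmatrix}.
\end{equation}
Every $k$ is the index of a mode, except $(0,0,k_3)$ with $k_3\ne0$. The modes with index $0$ are the multiples of the constant field $e_3$. A \emph{(planar) roll} is a mode with $k_3\neq0$ and $k_1k_2=0$.

Let $\Sigma=\{\diag(\pm1,\pm1,1)\}$. Reflection in the walls identifies $H$, $V$, $\D(A)$ with the divergence-free $L^2$, $H^1$, $H^2$ fields on the torus $\prod_i\R/2L_i\Z$ that satisfy $u(\sigma x)=\sigma u(x)$ for $\sigma\in\Sigma$. Then $\Pi$ becomes the Leray projection. The Fourier frequencies form the lattice $\Lambda=\prod_i(\pi/L_i)\Z$.

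Let $\Pi_m$ be the orthogonal projection onto $m^\perp$, with $\Pi_0=I$. For $m\in\Lambda$ and $\beta\in\C^3$ set
\[
[m,\beta]=\frac1{4i}\sum_{\sigma\in\Sigma}\sigma\Pi_m\beta\,e^{i\sigma m\cdot x},\qquad E_m=\{[m,\beta]\mid\beta\in\C^3\}.
\]
We have $[\sigma m,\sigma\beta]=[m,\beta]$, $\overline{[m,\beta]}=-[-m,\bar\beta]$, and $[k^L,w]=Y^k_w+iZ^k_w$. If $m_1m_2\ne0$, then $\beta\mapsto[m,\beta]$ is injective on $m^\perp$ and $\dim E_m=2$. Otherwise $\dim E_m\le1$. The complex span of all modes is
\[
\TT=\bigoplus_{m_1,m_2\ge0}E_m,
\]
and its real elements are dense in $V$. We call $m_3$ the \emph{level} of $E_m$. A subspace of $\TT$ invariant under $\partial_3=\BB(e_3,\cdot)$ is \emph{graded}: with each element it contains its components of every level.

\subsection{The expression for $\BB$}
Extend $\BB$ bilinearly to $\TT$. Multiplying exponentials gives, for $\alpha\perp k$ and $\beta\perp m$,
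\begin{equation}\label{prod}
\BB([k,\alpha],[m,\beta])=\frac14\sum_{\sigma\in\Sigma}\big[m+\sigma k,\ (\sigma\alpha\cdot m)\beta+(\beta\cdot\sigma k)\sigma\alpha\big].
\end{equation}
For a roll with frequency $(p,0,q)\in\Lambda$, $p,q>0$, we use the notation
\begin{equation}\label{roll}
k^\pm=(p,0,\pm q),\quad\alpha^\pm=(\mp q,0,p),\quad\kappa=p^2+q^2,\quad R^\pm=2\BB([k^\pm,\alpha^\pm],\cdot).
\end{equation}
Thus $R^\pm[m,\beta]$ is the sum of the two terms of \eqref{prod} with $\sigma=I$ and $\sigma=\diag(-1,1,1)$, without the factor $\frac14$.

Call $a\in\TT$ \emph{balanced} if $\BB(a,\bar a)=0$. For real $\beta\perp m$, formula \eqref{prod} gives
\[
\BB([-m,\beta],[m,\beta])=\frac14\sum_\sigma(\sigma\beta\cdot m)[m-\sigma m,\beta-\sigma\beta].
\]
Only $\sigma=\diag(-1,-1,1)$ can contribute. Its term vanishes if $\beta_3m_3=0$ or if $(\beta_1,\beta_2)$ is parallel to $(m_1,m_2)$. Taking $\beta=e_3\times m$ and $\beta=m\times(e_3\times m)$, or $\beta=e_3$ when $m=0$, we see that \emph{every $E_m$ is spanned by balanced fields}.

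\subsection{A necessary condition}
The arithmetic condition on a finite set $K\subset\N^3$ is
\begin{equation}\label{L}
0\in K,\qquad\gcd\{k_i\mid k\in K\}=1\ \ (i=1,2,3),\qquad K\text{ spans }(\Z/2\Z)^3.
\end{equation}
The last two requirements say that the vectors $(\pm k_1,\pm k_2,\pm k_3)$, $k\in K$, generate $\Z^3$. Indeed, the group they generate contains every $2k_ie_i$, so the second requirement makes it contain $2\Z^3$, and then the third makes it $\Z^3$. The converse is clear. Note that \eqref{L} forces $K$ to have at least four elements.

\begin{lemma}\label{L:nec}
Let $\CC$ be a finite set of modes whose set of indices $K$ violates \eqref{L}. Then $\CC$ is not $({\tt L},\D(A))$-saturating. Moreover, for $h=0$ and any $\nu,T>0$, system \eqref{sys} is not $(\linspan\CC)$-approximately controllable in time $T$.
\end{lemma}
\begin{proof}
If $0\notin K$, then $\int_\Omega u_3=0$ on $\CC$ and on the ranges of $A$ and $B$. Hence this holds on every $\GG^j$ and along every trajectory from $u_0=0$.

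Otherwise the Fourier frequencies of $\CC$ generate a proper subgroup $\Lambda'$ of $\Lambda$. Every $\GG^j$ has its frequencies in $\Lambda'$. The same holds for trajectories from $0$: by uniqueness on the torus, they are invariant under all translations that preserve $\CC$. The $m\in\Lambda$ with $(m_1,m_2)\neq0$ generate $\Lambda$, so some mode is orthogonal to all fields with frequencies in $\Lambda'$.
\end{proof}

\subsection{Approximate controllability and admissible directions}\label{S:adm}
Fix $\nu$, $h$, and a finite-dimensional space $E$ of real elements of $\TT$. We use the classical local theory of strong solutions (cf.\ \cite[Theorem 1.8 and Remark 1.9]{Shi}). They exist locally, are unique, and continue as long as the $V$ norm stays bounded. A solution on a compact interval persists, and changes little in $C([0,T],V)$, under small perturbations of the initial value in $V$ and of the force in $L^2((0,T),H)$.

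For $u,v\in V$ write $u\rightsquigarrow v$ if the following holds. For every $s\ge0$ and $\e>0$, a bounded $E$-valued control steers $u$, starting at time $s$, into the $\e$-neighbourhood of $v$ in $V$ in a time less than $\e$. The set of such $v$ is closed.

Translations in time act continuously on $h$. So, by stability, if $u\rightsquigarrow v$, any controlled trajectory issued from $v$ can be followed as closely as we wish starting from $u$, after an arbitrarily short delay. In particular $\rightsquigarrow$ is transitive, and
\[
\KK=\{b\in\TT\text{ real}\mid u\rightsquigarrow u+\lambda b\text{ for all }u\in V,\ \lambda\geq0\}
\]
is a convex cone. Let $\sS$ be the complex span of $\KK\cap(-\KK)$. It is invariant under conjugation, and its real elements are those of $\KK\cap(-\KK)$.

\begin{lemma}\label{L:contr}
If $\sS=\TT$, then \eqref{sys} is $E$-approximately controllable in every time $T>0$.
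\end{lemma}
\begin{proof}
By density, $u\rightsquigarrow\hat u$ for all $u,\hat u\in V$. Fix $\hat u$ and $\e$. By stability and compactness of $[0,T]$, there is $\delta\in(0,\e)$ with the following property. An uncontrolled solution starting within $\delta$ of $\hat u$, at any time $s\in[0,T]$, exists and stays within $\e$ of $\hat u$ on $[s,s+\delta]$. Steer the state into the $\delta$-neighbourhood of $\hat u$ before time $T$. Then let it evolve freely for a time $\delta$, or until $T$ if this comes first. After finitely many repetitions we reach time $T$.
\end{proof}

The next lemma is the Agrachev--Sarychev extension, in the scaling form of Glatt-Holtz, Herzog and Mattingly \cite{GHM}.

\begin{lemma}\label{L:scal}
We have $E\subset\sS$, and $-\BB(a,\bar a)\in\KK$ for every $a\in\sS$.
\end{lemma}
\begin{proof}
Let $\zeta,\eta\in\TT$ be real and $u_*\in V$. Let $u_\delta$ start from $u_*+\delta^{-1/2}\zeta$, with control $\delta^{-1}\eta$, at a time that we take to be $0$. We claim that $u_\delta$ exists on $[0,\delta]$ for small $\delta$, and that
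\begin{equation}\label{scal}
u_\delta(\delta)-\delta^{-1/2}\zeta\to u_*+\eta-B(\zeta,\zeta)\quad\text{in }V\text{ as }\delta\to0.
\end{equation}
Take a real $u^\circ\in\TT$ with $|u_*-u^\circ|_V<\frac12$. Put $U=\delta^{-1/2}\zeta+u^\circ+\frac t\delta(\eta-B(\zeta,\zeta))$ and $z=u_\delta-U$. Then
\[
\dot z+Az+B(z,z)+\BB(U,z)=-h-F,\qquad F=AU+B(U,U)-\delta^{-1}B(\zeta,\zeta),
\]
and $|U|_{C^2}+|F|_V\le C\delta^{-1/2}$ on $[0,\delta]$, with $C$ independent of $\delta$. Multiply by $z-\Delta z$ and use
\[
|(\BB(U,z),z-\Delta z)|\le C|U|_{C^2}|z|_V^2,\qquad|(B(z,z),\Delta z)|\le\tfrac\nu4|\Delta z|_H^2+C(|z|_V^2+|z|_V^6).
\]
As long as $|z|_V\le1$ we get $\frac{d}{dt}|z|_V^2\le C(\delta^{-1/2}+|h|_H^2)$. Hence $|z|_V^2\le|u_*-u^\circ|_V^2+o(1)$ on $[0,\delta]$. Since $u^\circ$ can be arbitrarily close to $u_*$, \eqref{scal} follows.

Taking $\zeta=0$ gives $E\subset\sS$. For real $\zeta\in\sS$ take $\eta=0$: add $\delta^{-1/2}\zeta$ to the state, wait for a time $\delta$, and subtract it. This gives $-B(\zeta,\zeta)\in\KK$. Finally, $\BB(a,\bar a)=2B(\Re a,\Re a)+2B(\Im a,\Im a)$.
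\end{proof}

Let $|u|_\A=\sum_m|\hat u(m)|$ be the norm of the Wiener algebra $\A$. For $b_j,b\in\TT$ write $b_j\rightharpoonup b$ if
\[
\hat b_j(m)\to\hat b(m)\ \text{ for every }m,\qquad\sup_j\sum_m\frac{|\hat b_j(m)|}{1+|m|}<\infty.
\]
Thus a bounded number of terms of size $O(N)$, at frequencies of order $N\to\infty$, is negligible. The norm in this definition, and the bilinear estimate below, go back to Lei and Lin \cite{LL}.

\begin{lemma}\label{L:weak}
The sets $\KK$ and $\sS$ are closed under $\rightharpoonup$.
\end{lemma}
\begin{proof}
It suffices to show that $u\rightsquigarrow v:=u+b$ if $u\in V$, $b_j\in\KK$ and $b_j\rightharpoonup b$. The functions $t\mapsto|e^{-tA}(b_j-b)|_\A$ are bounded in $L^2(0,1)$, by Minkowski's inequality, and tend to zero for each $t>0$. So they tend to zero weakly in $L^2(0,1)$. By Mazur's lemma and convexity of $\KK$, there are fields $r$ with $b+r\in\KK$ for which
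\[
\rho=|e^{-tA}r|_{L^2((0,1),\A)}
\]
is arbitrarily small. We have $u\rightsquigarrow v+r$.

Let $\bar u$ and $\bar u+z$ be the uncontrolled solutions starting from $v$ and $v+r$, at a time that we again call $0$. Let $\|\cdot\|$ be the norm of $L^2((0,\tau),\A)$. It is finite for strong solutions, since $H^2\subset\A$. Given $\e$, fix $\tau<\min(\e,1)$ such that $|\bar u-v|_V<\e$ on $[0,\tau]$ and $\|\bar u\|\le\sqrt{2\nu}/8$.

The function $|m|e^{-\nu|m|^2t}$ has $L^2(0,\infty)$ norm at most $(2\nu)^{-1/2}$. Young's inequality, applied at each frequency, therefore gives
\[
\Big\|\int_0^te^{-(t-t')A}B(f,g)\,dt'\Big\|\le(2\nu)^{-1/2}\|f\|\,\|g\|.
\]
Hence $\|z\|\le\rho+\frac14\|z\|+(2\nu)^{-1/2}\|z\|^2$ on every initial interval on which $z$ exists. For small $\rho$, continuity gives $\|z\|\le2\rho$. A bound in $L^2L^\infty$ bounds the $V$ norm, by the usual $H^1$ estimate. So $z$ exists on $[0,\tau]$.

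There is a time in $(0,\tau/2)$ at which $|z|_H\le C\rho$, with $C$ independent of $r$. From that time on, the energy inequality
\[
\tfrac d{dt}|z|_H^2+\nu|\nabla z|_{L^2}^2\le\nu^{-1}|\bar u|_{L^\infty}^2|z|_H^2
\]
gives $\int_{\tau/2}^\tau|z|_V^2\le C\rho^2$. For small $\rho$, the solution $\bar u+z$ is thus within $2\e$ of $v$ at some time before $\tau$. This proves $u\rightsquigarrow v$.
\end{proof}

\begin{lemma}\label{L:polar}
Let $a_j,b_j\in\sS$ and $f,g\in\TT$ satisfy $\BB(a_j,\bar a_j)\rightharpoonup0$, $\BB(b_j,\bar b_j)\rightharpoonup f$ and $\BB(a_j,b_j)\rightharpoonup g$. Then $g\in\sS$. In particular, $\BB(a,\sS)\subset\sS$ if $a\in\sS$ is balanced, or if $a\in E_m\subset\sS$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{L:scal} to $a_j+\bar c\,\bar b_j$, $c\in\C$. By Lemma \ref{L:weak}, $-2\Re(cg)-|c|^2f\in\KK$. Divide by $|c|$ and let $c\to0$ along an arbitrary ray.
\end{proof}

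For balanced $a$, this is the polarization argument of \cite[Theorem 2.4]{PR}.

\section{A saturating set with four elements}\label{S:four}
In this section $p=\pi/L_1$, $r=\pi/L_2$ and $q=\pi/L_3$.

\begin{theorem}\label{T:four}
For all $L_1,L_2,L_3>0$, the set of modes
\[
\CC_4=\left\{\begin{pmatrix}0\\0\\1\end{pmatrix},\ \begin{pmatrix}0\\0\\\cos px_1\end{pmatrix},\ \begin{pmatrix}0\\0\\\cos rx_2\end{pmatrix},\ \begin{pmatrix}q\sin px_1\cos qx_3\\0\\-p\cos px_1\sin qx_3\end{pmatrix}\right\}
\]
is $({\tt L},\D(A))$-saturating, and $\bigcup_j\GG^j$ is even dense in $V$. No set of three or fewer modes is $({\tt L},\D(A))$-saturating.
\end{theorem}

\begin{proof}
The last assertion follows from Lemma \ref{L:nec}. Let $\GG$ be the complex span of $\bigcup_j\GG^j$, and write $\equiv$ for congruence modulo $\GG$. This space is graded and invariant under conjugation. The fourth element of $\CC_4$ is $\frac12([k^-,\alpha^-]-[k^+,\alpha^+])$. By the grading, $\GG$ contains $[k^+,\alpha^+]$ and is invariant under $R^\pm$. It is also invariant under $F_1=2\BB([pe_1,e_3],\cdot)$ and $F_2=2\BB([re_2,e_3],\cdot)$.

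For $m=(\xi,y,n)$ with $n\ne0$, the space $E_m$ is spanned by
\[
P_m=[m,(-n,0,\xi)],\qquad Q_m=[m,(0,-n,y)].
\]
Indeed, $[m,\gamma]=-(\gamma_1P_m+\gamma_2Q_m)/n$ for $\gamma\perp m$. The field $P_m$ is odd in $\xi$ and even in $y$, and $Q_m$ is even in $\xi$ and odd in $y$. With $m^\pm=m\pm pe_1$, formula \eqref{prod} gives
\begin{gather}
F_1P_m=n\sum_\pm\frac{(|m|^2-p^2)P_{m^\pm}\mp2py\,Q_{m^\pm}}{|m^\pm|^2},\label{F1P}\\
F_1Q_m=n(Q_{m^+}+Q_{m^-}),\qquad F_2P_m=n(P_{m+re_2}+P_{m-re_2}).\label{FQ}
\end{gather}

\medskip\noindent\textbf{Step 1:} Generating $E_m$ with $y=0$ and $n\ne0$.
For $m=(jp,0,lq)$, $l\geq1$, put $\omega_{j,l}=P_m/|m|^2$ and $c_{j,l}=1-p^2/|m|^2>0$. Then $\omega_{0,l}=0$. From \eqref{F1P} and \eqref{prod},
\begin{align*}
F_1\omega_{j,l}&=lq\,c_{j,l}(\omega_{j+1,l}+\omega_{j-1,l}),\\
R^+\omega_{j,l}&=pq\big(1-\kappa/|m|^2\big)\big((l-j)\omega_{j+1,l+1}+(l+j)\omega_{j-1,l+1}\big).
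\end{align*}
By the first identity, $\omega_{1,l}\in\GG$ implies $\omega_{j,l}\in\GG$ for all $j$. This applies to $l=1$.

Assume that it applies to some $l\ge1$, and omit the second subscript $l+1$. The second identity gives
\[
v_j:=(l-j)\omega_{j+1}+(l+j)\omega_{j-1}\in\GG\qquad\text{for }j\geq1,\ (j,l)\ne(1,1).
\]
If $l\ge2$, then $v_1=(l-1)\omega_2$. If $l=1$, then $v_2=3\omega_1-\omega_3$, $v_3=4\omega_2-2\omega_4$, and
\[
\tfrac1{2q}F_1v_2-\tfrac12c_3v_3=3(c_1-c_3)\omega_2,\qquad c_1\ne c_3.
\]
In both cases $\omega_2\in\GG$. Applying $F_1$ gives $\omega_1+\omega_3\in\GG$, and so $4\omega_1=v_2-(l-2)(\omega_1+\omega_3)\in\GG$. This completes the induction on $l$. Negative levels follow by conjugation.

\medskip\noindent\textbf{Step 2:} Generating $E_m$ with $n\neq0$.
By \eqref{FQ} and induction on $y$, all $P_m$ belong to $\GG$. Fix $y>0$ and $n\neq0$, and put $d_\xi=\xi^2+y^2+n^2$ and $\widehat Q_\xi=Q_m/d_\xi$. By \eqref{F1P}, $\widehat Q_{\xi+2p}\equiv\widehat Q_\xi$ for all $\xi$. Since $d_{\xi+p}+d_{\xi-p}=2d_\xi+2p^2$, formula \eqref{FQ} gives $F_1\widehat Q_\xi\equiv2n(1+p^2/d_\xi)\widehat Q_{\xi+p}$. Therefore
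\[
0\equiv F_1(\widehat Q_{\xi+2p}-\widehat Q_\xi)\equiv2np^2\big(d_{\xi+2p}^{-1}-d_\xi^{-1}\big)\widehat Q_{\xi+p}.
\]
The coefficient is nonzero for $\xi\ge0$. So all $Q_m$ belong to $\GG$.

\medskip\noindent\textbf{Step 3:} The level zero.
For $m=(\xi,y,q)$, formula \eqref{prod} gives
\begin{align*}
R^-P_m&=q\sum_\pm\pm\big[(\xi\pm p,y,0),\ (-2q(\xi\pm p),\,0,\,\xi^2-p^2)\big],\\
R^-Q_m&=q\sum_\pm\pm\big[(\xi\pm p,y,0),\ (-qy,\,-q(\xi\pm p),\,\xi y)\big].
\end{align*}
The real parts of these fields come from the first two entries of the polarizations, and the imaginary parts from the third. Both parts belong to $\GG$.

Fix $y>0$ and put $Y_\xi=[(\xi,y,0),\xi e_1]$. For $\xi>0$ this field is nonzero, and $[(\xi,y,0),(y,\xi,0)]=\phi(\xi)Y_\xi$ with $\phi(\xi)=y/\xi-\xi/y$. The real parts give
\[
Y_{\xi+2p}\equiv Y_\xi,\qquad\phi(\xi+2p)Y_{\xi+2p}\equiv\phi(\xi)Y_\xi\qquad(\xi>0).
\]
As $\phi$ is strictly decreasing, $Y_\xi\in\GG$.

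Only the shear flows $Z_{\xi,y}=\cos(\xi x_1)\cos(yx_2)e_3$, $\xi,y\ge0$, remain. The imaginary parts give $Z_{\xi+2p,y}\equiv Z_{\xi,y}$ for $(\xi,y)\ne(0,0)$. Moreover $F_2[(\xi,y,0),(-y,\xi,0)]=-ir\xi(Z_{\xi,y+r}-Z_{\xi,y-r})$, so $Z_{\xi,y+2r}\equiv Z_{\xi,y}$ for $\xi>0$. Consequently,
\begin{equation}\label{parity}
\text{the nonconstant }Z_{jp,lr}\text{ with given parities of }j\text{ and }l\text{ are all congruent.}
\end{equation}
Let $Z$ be one of them. Let $J$ be a finite set of nonzero frequencies $\mu=(jp,lr)$ in its parity class, and put $S=\sum_{\mu\in J}|\mu|^{-2}$. Then
\[
Z\equiv\frac1S\sum_{\mu\in J}\frac{Z_\mu}{|\mu|^2},\qquad\Big|\frac1S\sum_{\mu\in J}\frac{Z_\mu}{|\mu|^2}\Big|_V^2\le\frac CS.
\]
The series $\sum|\mu|^{-2}$ over the class diverges, so $Z$ lies in the closure of $\GG$ in $V$. Since also $e_3\in\GG$, this closure contains all modes.
\end{proof}

\section{A criterion for approximate controllability}\label{S:crit}

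\begin{theorem}\label{T:crit}
Let $L_1,L_2,L_3>0$, and let $\CC$ be a finite set of modes with set of indices $K$. Assume that $\CC$ contains either a roll, or two modes with the same index $k$, $k_1k_2k_3\ne0$, and with nonparallel polarizations. Then the following are equivalent.
\begin{enumerate}
\item[(i)] For all $\nu$, $h$ and $T>0$, system \eqref{sys} is $(\linspan\CC)$-approximately controllable in time $T$.
\item[(ii)] This holds for $h=0$ and some $\nu,T>0$.
\item[(iii)] The set $K$ satisfies \eqref{L}.
\end{enumerate}
\end{theorem}

\begin{cor}\label{C:K}
Let $K$ be any finite set of indices of modes, and let $E(K)$ be the span of all modes with index in $K$. System \eqref{sys} is $E(K)$-approximately controllable, for all $\nu,h,T$, if and only if $K$ satisfies \eqref{L}. Furthermore, it is $(\linspan\CC_4)$-approximately controllable for all $\nu,h,T$, and no three modes have this property.
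\end{cor}
\begin{proof}
Necessity, and the claim about three modes, follow from Lemma \ref{L:nec}. Under \eqref{L}, some $k\in K$ has $k_3\ne0$. The modes with this index are rolls or have two independent polarizations, so Theorem \ref{T:crit} applies. The set $\CC_4$ contains a roll, and its indices $0$, $(1,0,0)$, $(0,1,0)$, $(1,0,1)$ satisfy \eqref{L}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:crit}]
Clearly (i) implies (ii), and (ii) implies (iii) by Lemma \ref{L:nec}. Assume (iii), and take $E=\linspan\CC$ in Section \ref{S:adm}. We show that $\sS=\TT$, which gives (i) by Lemma \ref{L:contr}. The only property of $E$ that we use is $\CC\subset\sS$.

Since $e_3\in\sS$ is balanced, $\sS$ is graded. Hence, for each $k\in K$, it contains a nonzero field $[k^L,w]$ with $w$ real. For $k_3=0$ this is a multiple of the mode itself.

We can assume that $\sS$ contains a roll. Indeed, under the second alternative in the hypothesis, $E_m\subset\sS$ for some $m$ with $m_1m_2m_3\ne0$. For $\beta=(0,m_3,-m_2)$, Lemma \ref{L:polar} and \eqref{prod} give
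\[
\sS\ni\BB([m,\beta],[m,\beta])=m_2^2m_3\,[(2m_1,0,2m_3),e_3]\ne0.
\]
After exchanging $x_1$ and $x_2$ if necessary, we have $E_{k^\pm}\subset\sS$ for some $p,q>0$, in the notation \eqref{roll}. Then $R^\pm\sS\subset\sS$. The proof is completed by four lemmas.

\begin{lemma}\label{L:row}
Suppose that $\sS$ contains a nonzero field $[m,\beta]$ with $\beta$ real and $m_2=y>0$. Then there are $n$ and $\xi_0>0$ such that $\sS\cap\mathcal X$ has finite codimension in $\mathcal X=\bigoplus_{j\ge0}E_{(\xi_0+2pj,y,n)}$.
\end{lemma}

\begin{lemma}\label{L:shear}
There is $y>0$ such that $[(N_1,N_2,0),e_3]\in\sS$ for all $N_1\in2p\N$ and all $N_2\in\{2y,4y,8y,\dots\}$.
\end{lemma}

\begin{lemma}\label{L:split}
Let $m_1,m_2>0$ and $0<m_3^2\ne m_1^2+m_2^2$. If some element of $\sS$ has a nonzero component in $E_m$, then $E_m\subset\sS$.
\end{lemma}

\begin{lemma}\label{L:all}
We have $E_m\subset\sS$ for every $m\in\Lambda$.
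\end{lemma}

They are proved, in this order, in the rest of the section.
\end{proof}

\subsection{Proof of Lemma \ref{L:row}}
For $m=(\xi,y,n)$ define the real linear maps $\sT^\pm(m)\colon m^\perp\to(m+k^\pm)^\perp$ by
\[
\sT^\pm(m)\beta=\Pi_{m+k^\pm}\big(s^\pm\beta+(\beta\cdot k^\pm)\alpha^\pm\big),\qquad s^\pm=\alpha^\pm\cdot m=pn\mp q\xi.
\]
Then $R^\pm[m,\beta]$ is the sum of $[m+k^\pm,\sT^\pm(m)\beta]$ and a term with frequency $(\xi-p,y,n\pm q)$. Let $\MM_n$ be the real vector space of those elements of $\sS$ that have the form $\sum_{\xi\ge0}[(\xi,y,n),\beta_\xi]$ with all $\beta_\xi$ real. We have $R^\pm\MM_n\subset\MM_{n\pm q}$.

The \emph{leading term} of an element is its nonzero term with the largest $\xi$. If this term is $[m,\beta]$ and $\sT^\pm(m)\beta\ne0$, then the leading term of the image under $R^\pm$ is $[m+k^\pm,\sT^\pm(m)\beta]$. When $\xi=0$ we take $\beta_1=0$, and the same holds up to a factor $2$.

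\medskip\noindent\textbf{Step 1:} For some $n$, the leading frequencies in $\MM_n$ are unbounded.
We begin with the kernels of $\sT^\pm$. (A general description of vanishing interactions is given in \cite{KY}.) Omit the signs and put $g=\beta\cdot k$. The equation $\sT\beta=0$ means that
\begin{equation}\label{ker}
s\beta+g\alpha=\lambda(m+k)\quad\text{for some }\lambda.
\end{equation}
Scalar multiplication by $m-k$ gives $\lambda(|m|^2-\kappa)=0$. If $\lambda=0$, multiplication by $k$ gives $sg=0$. Hence $\sT$ is invertible when $s\ne0$ and $|m|^2\neq\kappa$.

Next we show that $\sT^+$ and $\sT^-$ have no common kernel when $\xi\ge0$. Suppose that $\beta\neq0$ satisfies \eqref{ker} for both signs.
\begin{itemize}
\item If $\beta_2=0$, then $\lambda=0$, so $sg=0$, and then $s=g=0$. Thus $\beta$ is orthogonal to $k^+$, $k^-$ and $e_2$, which is impossible.
\item Otherwise normalize $\beta_2=y$, so that $\lambda=s$. If $s=0$, then $g=0$ and $(\xi,0,n)$ is parallel to $k$, which gives $\beta\cdot m=y^2\ne0$. So $s\ne0$, and multiplying \eqref{ker} by $k$ gives $(\beta-m)\cdot k^\pm=\kappa$. Hence $\beta=m+(\kappa/p)e_1$ and $\beta\cdot m=|m|^2+\kappa\xi/p>0$, again a contradiction.
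\end{itemize}

Starting from the given field, we can therefore apply a suitable sequence of operators $R^\pm$ until the leading frequency has $\xi>\sqrt\kappa$. There $s^--s^+=2q\xi>0$, so $s^->0$ or $s^+<0$. A step $k^+$ preserves $s^+$ and increases $s^-$ by $2pq$. A step $k^-$ preserves $s^-$ and decreases $s^+$ by $2pq$. If $s^->0$, apply $R^-$ until $s^+<0$; in the other case apply $R^+$ until $s^->0$. From then on both maps $\sT^\pm$ stay invertible, and we apply $R^+$ and $R^-$ alternately.

\medskip\noindent\textbf{Step 2:} Comparing two paths.
Fix this $n$. The operators $R^-R^+$ and $R^+R^-$ act on leading terms by
\[
\sT_1(\xi)=\sT^-(m+k^+)\sT^+(m),\qquad\sT_2(\xi)=\sT^+(m+k^-)\sT^-(m).
\]
For large $\xi$ these are isomorphisms from $m^\perp$ onto $(m+2pe_1)^\perp$. We claim that $\Theta(\xi)=\sT_2(\xi)^{-1}\sT_1(\xi)$ satisfies
\begin{equation}\label{hol}
\frac{(\operatorname{tr}\Theta(\xi))^2}{\det\Theta(\xi)}=4-128\,\kappa p^2y^2\xi^{-6}+O(\xi^{-7}),\qquad\xi\to\infty.
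\end{equation}
Put $\mu=(\xi,0,n)$. On $m^\perp$ use the coordinates $\zeta=\beta\cdot(-n,0,\xi)$ and $v=\beta_2$. Then $g=-(s\zeta+yv\,\mu\cdot k)/|\mu|^2$, and the coordinates of $\sT\beta$ are
\[
s\zeta+\kappa(g-yv)\qquad\text{and}\qquad sv-\frac{2syg}{|m+k|^2}.
\]
Thus $\sT^\pm=s^\pm(I+\sN^\pm)$, where, omitting the signs,
\[
\sN(m)=\begin{pmatrix}-\dfrac\kappa{|\mu|^2}&-\dfrac{\kappa y}s\Big(1+\dfrac{\mu\cdot k}{|\mu|^2}\Big)\\[3mm]\dfrac{2ys}{|\mu|^2|m+k|^2}&\dfrac{2y^2\,\mu\cdot k}{|\mu|^2|m+k|^2}\end{pmatrix}.
\]
Consider
\[
\Delta=\big(\sN^-(m+k^+)-\sN^-(m)\big)-\big(\sN^+(m+k^-)-\sN^+(m)\big).
\]
Its diagonal entries are $O(\xi^{-4})$, because $|\mu+k^+|^2-|\mu+k^-|^2=4qn$ and $\sN_{22}=O(\xi^{-3})$. Off the diagonal, $\sN^\pm_{12}\sim\pm\kappa y/(q\xi)$ and $\sN^\pm_{21}\sim\mp2qy/\xi^3$. Replacing $m$ by $m+k^\mp$ multiplies each of $s^\pm$, $|\mu|^2$ and $|m+k^\pm|^2$ by $1+2p/\xi+O(\xi^{-2})$. It therefore multiplies both $\sN_{12}^\pm$ and $\sN^\pm_{21}$ by $1-2p/\xi+O(\xi^{-2})$. Hence
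\[
\Delta_{12}=\frac{4p\kappa y}{q\xi^2}+O(\xi^{-3}),\qquad\Delta_{21}=-\frac{8pqy}{\xi^4}+O(\xi^{-5}).
\]
Conjugate the four matrices in $\Delta$ by the same matrix $\diag(\xi,1)$, so that their upper right entries are divided by $\xi$. They all become $O(\xi^{-2})$. So $\Theta(\xi)$ is similar to a scalar multiple of
\[
I+\frac{4py}{\xi^3}\begin{pmatrix}0&\kappa/q\\-2q&0\end{pmatrix}+O(\xi^{-4}),
\]
which proves \eqref{hol}.

The left side of \eqref{hol} is a rational function of $\xi$. For large $\xi$ it is thus strictly monotone, with values in $(0,4)$. Hence there is $\xi_*>2p$ such that, for $\xi>\xi_*$, the characteristic polynomials of the maps $\Theta(\xi)$ are irreducible over $\R$ and pairwise distinct.

\medskip\noindent\textbf{Step 3:} Finite codimension.
The values $\xi\in(\pi/L_1)\N$ form finitely many classes modulo $2p$. Call a class \emph{active} if arbitrarily large members of it occur in elements of $\MM_n$. By Step 1, at least one class is active. Increase $\xi_*$ so that no member of an inactive class beyond $\xi_*$ occurs. A generic linear combination gives an element of $\MM_n$ whose largest frequencies $\xi_1,\dots,\xi_d$ in the active classes all exceed $\xi_*$.

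Consider the elements of $\MM_n$ that have no frequency above $\xi_i+2pj$ in the $i$-th class, for each $i$. Let
\[
\VV_j\subset\bigoplus_{i=1}^d(\xi_i+2pj,y,n)^\perp
\]
be the real space of their coefficients at the frequencies $\xi_i+2pj$. The operators $R^-R^+$ and $R^+R^-$ send $\xi$ to $\xi+2p$, $\xi$ and $|\xi-2p|$. So the isomorphisms $\bigoplus_i\sT_1(\xi_i+2pj)$ and $\bigoplus_i\sT_2(\xi_i+2pj)$ both map $\VV_j$ into $\VV_{j+1}$. It follows that $\VV_j$ has a nonzero projection on every summand, and that $\dim\VV_j$ is nondecreasing.

For large $j$ this dimension is constant. Both maps are then onto $\VV_{j+1}$, so $\VV_j$ is invariant under $\bigoplus_i\Theta(\xi_i+2pj)$. By Step 2 and the primary decomposition, $\VV_j$ is the whole direct sum.

Now let a field with real coefficients be supported in the active classes. By descending induction on $j$, it is congruent modulo $\MM_n$ to a field whose frequencies lie below a fixed bound. Complexifying proves the lemma with $\xi_0=\xi_1$.\qed

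\subsection{Proof of Lemma \ref{L:shear}}
By \eqref{L}, some index has $k_2\ne0$, so the hypothesis of Lemma \ref{L:row} holds for some $y>0$. We show that this hypothesis implies
\begin{equation}\label{double}
\cos(N_1x_1)\cos(2yx_2)e_3\in\sS\qquad\text{for all }N_1\in2p\N.
\end{equation}
The case $N_1=0$ gives the same hypothesis for $2y$, and the lemma follows by iteration.

Let $d$ be the codimension in Lemma \ref{L:row}. For $\xi\in\xi_0+2p\N$ and $\xi'=\xi+N_1$, the space $\mathcal X$ contains
\[
a^\xi=\begin{pmatrix}-\frac y\xi\sin\xi x_1\cos yx_2\\\cos\xi x_1\sin yx_2\\0\end{pmatrix}e^{inx_3},\qquad
b^\xi=\begin{pmatrix}-\frac{in}{\xi'}\sin\xi'x_1\cos yx_2\\0\\\cos\xi'x_1\cos yx_2\end{pmatrix}e^{inx_3}.
\]
Given $j\geq1$, take the $2d+1$ values $\xi=\xi_0+2pjl$, $1\le l\le2d+1$. By counting dimensions, there are $c_\xi\in\C$ with $\sum|c_\xi|^2=1$ such that both $a_j=\sum c_\xi a^\xi$ and $b_j=\sum c_\xi b^\xi$ belong to $\sS$. These fields are bounded in $\A$.

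As $j\to\infty$, the products of terms with different $\xi$ have frequencies tending to infinity. So, in the sense of Fourier coefficients,
\begin{gather*}
a_j\otimes\bar a_j\to\tfrac12\sin^2(yx_2)\,e_2\otimes e_2,\qquad b_j\otimes\bar b_j\to\tfrac12\cos^2(yx_2)\,e_3\otimes e_3,\\
a_j\otimes\bar b_j\to\tfrac14\cos(N_1x_1)\sin(2yx_2)\,e_2\otimes e_3.
\end{gather*}
Since $\BB(a,b)=\Pi\diver(a\otimes b+b\otimes a)$, we obtain
\[
\BB(a_j,\bar a_j)\rightharpoonup0,\qquad\BB(b_j,\bar b_j)\rightharpoonup0,\qquad\BB(a_j,\bar b_j)\rightharpoonup\tfrac y2\cos(N_1x_1)\cos(2yx_2)e_3.
\]
Lemma \ref{L:polar} gives \eqref{double}.\qed

\subsection{Proof of Lemma \ref{L:split}}
Let $a_N=[N,e_3]$, $N=(N_1,N_2,0)$, be the balanced fields of Lemma \ref{L:shear}. We can let $|N|\to\infty$ with $N/|N|\to\theta$, for any prescribed unit vector $\theta=(\theta_1,\theta_2,0)$ with $\theta_1,\theta_2>0$.

Fix a level $n\ne0$, a frequency $m$ of this level, and $\beta\perp m$. By \eqref{prod}, $\BB(a_N,[m,\beta])=\frac14\sum_{k\in\Sigma N}[m+k,\gamma_k]$, where
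\[
\gamma_k=n\beta+(\beta\cdot k)e_3-\frac{2n(\beta\cdot k)}{|m+k|^2}(m+k).
\]
The first two entries of $\gamma_k$ are bounded and the third is $O(|N|)$. A second application gives
\[
4\BB(a_N,\BB(a_N,[m,\beta]))=\frac14\sum_{k,k'\in\Sigma N}\big[m+k+k',\ n\gamma_k+(\gamma_k\cdot k')e_3\big].
\]
The terms with $k'\ne-k$ have size $O(|N|)$ and frequencies of order $|N|$. For $k'=-k$ we have $\gamma_k\cdot k'=\gamma_k\cdot m$. Also $\frac14\sum_k\gamma_k\to n\beta-2n\sum_{i=1}^2\theta_i^2\beta_ie_i$. Therefore
\[
4\BB(a_N,\BB(a_N,[m,\beta]))\rightharpoonup\big(n^2-2n(\theta_1^2M_1+\theta_2^2M_2)\big)[m,\beta],
\]
where
\[
M_i[m,\beta]=\beta_i\,[m,ne_i+m_ie_3],\qquad i=1,2.
\]
By Lemmas \ref{L:weak} and \ref{L:polar}, used with two values of $\theta$, the part of $\sS$ of level $n$ is invariant under $M_1$ and $M_2$. These operators preserve every $E_m$.

Let $m_1,m_2>0$. In the coordinates $(\beta_1,\beta_2)$ on $E_m$, we have
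\[
M_i\beta=n\beta_i\,Ge_i,\qquad G_{il}=\delta_{il}-\frac{2m_im_l}{|m|^2}\quad(i,l=1,2).
\]
Since $G_{12}\ne0$, a nonzero subspace invariant under $M_1$ and $M_2$ contains both $Ge_1$ and $Ge_2$. Moreover $\det G=(n^2-m_1^2-m_2^2)/|m|^2$. Under the hypothesis of the lemma, $E_m$ is thus a simple module of dimension two over the algebra generated by $M_1$ and $M_2$.

The traces $n(1-2m_i^2/|m|^2)$, $i=1,2$, determine $n^2/|m|^2$, and hence $m_1$ and $m_2$. Therefore $E_m$ is not a composition factor of any other summand of $\TT$ of level $n$, because these summands have dimension at most two.

Take an element of $\sS$ of level $n$ with a nonzero component in $E_m$. The submodule it generates lies in $E_m\oplus F$, where $F$ is a finite sum of other summands, and it projects onto $E_m$. If it met $E_m$ trivially, it would embed in $F$, and $E_m$ would be a composition factor of $F$. So it contains $E_m$.\qed

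\subsection{Proof of Lemma \ref{L:all}}
Let $\NN$ consist of $k^+$, the vectors $k^L$ with $k\in K\setminus\{0\}$, and all their images under changes of signs of the coordinates. By \eqref{L}, $\NN=-\NN$ generates $\Lambda$. For each $k\in\NN$ there is a nonzero field $[k,\alpha]\in\sS$ with real $\alpha\perp k$. By averaging, we may assume that $\sigma\alpha=\alpha$ whenever $\sigma k=k$.

Consider the open convex cone
\[
\UU=\{m\in\R^3\mid0<m_3<\e\min(m_1,m_2)\}.
\]
Choose $\e\in(0,1)$ so small that $m_1,m_2>\max_{k\in\NN}|k|$ for all $m\in\UU\cap\Lambda$. This is possible because $m_3\ge\pi/L_3$ there. Then no element of $\NN$ is parallel to a point of $\UU$, and Lemma \ref{L:split} applies at all points of $\UU\cap\Lambda$. Put $\Gamma=\{m\in\UU\cap\Lambda\mid E_m\subset\sS\}$.

\medskip\noindent\textbf{Step 1:} If $m\in\Gamma$, $k\in\NN$ and $m+k\in\UU$, then $m+k\in\Gamma$.
For $\beta\perp m$ we have $\BB([k,\alpha],[m,\beta])\in\sS$ by Lemma \ref{L:polar}. All frequencies $m+\sigma k$ in \eqref{prod} have positive first and second entries. So the component in $E_{m+k}$ is a positive multiple of
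\[
[m+k,\ (\alpha\cdot m)\beta+(\beta\cdot k)\alpha].
\]
If $\alpha\cdot m\ne0$, take $\beta=m\times k$. If $\alpha\cdot m=0$, take any $\beta\perp m$ with $\beta\cdot k\ne0$. In both cases the polarization is nonzero and orthogonal to $m+k$. Now apply Lemma \ref{L:split}.

\medskip\noindent\textbf{Step 2:} The set $\Gamma$ contains $m^0+(\UU\cap\Lambda)$ for some $m^0\in\Lambda$.
Choose $\rho$ such that each $(\pi/L_i)e_i$ is a sum of elements of $\NN$ of total length at most $\rho$. Fix an integer $J>\rho/q$. Take $N$ as in Lemma \ref{L:shear}, with $N_1,N_2$ so large that $\UU$ contains the points $N+jk^+$, $1\le j\le J$, and the closed ball of radius $\rho$ around $m^0=N+Jk^+$.

The component of $R^+[N,e_3]$ in $E_{N+k^+}$ is $[N+k^+,(\alpha^+\cdot N)e_3+q\alpha^+]$. Its polarization has first entry $-q^2$ and second entry $0$, so it is not parallel to $N+k^+$. Lemma \ref{L:split} gives $N+k^+\in\Gamma$, and Step 1 gives $m^0\in\Gamma$.

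The closed ball of radius $\rho$ around any point of $m^0+\overline\UU$ lies in $\UU$. By Step 1, if such a point belongs to $\Gamma$, so do its translates by $(\pi/L_i)e_i$. Every point of $m^0+(\UU\cap\Lambda)$ is reached from $m^0$, inside $m^0+\overline\UU$, by moving along $e_1$, then $e_2$, then $e_3$.

\medskip\noindent\textbf{Step 3:} Generating all frequencies.
We know that $E_0\subset\sS$. Let $m\in\Lambda\setminus\{0\}$, and choose $\ell\in\UU\cap\Lambda$ neither parallel nor orthogonal to $m$. For large $j$, both $j\ell$ and $j\ell+m$ belong to $\Gamma$. For $\alpha\perp\ell$, Lemma \ref{L:polar} and \eqref{prod} give
\[
\sS\ni\BB([-j\ell,\alpha],[j\ell+m,\alpha])\rightharpoonup\tfrac12(\alpha\cdot m)[m,\alpha].
\]
Indeed, $\Pi_{j\ell+m}\alpha\to\alpha$, and the terms with $\sigma\ne I$ have size $O(j)$ and frequencies of order $j$. The plane $\ell^\perp$ has a basis of vectors with $\alpha\cdot m\ne0$, and $\Pi_m$ maps it onto $m^\perp$. By Lemma \ref{L:weak}, $E_m\subset\sS$.\qed

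\section{Final remarks}\label{S:final}
If one control is allowed to act on a sum of modes, two scalar controls suffice.

\begin{cor}
Let $g$ be a sum of three modes with indices $(0,1,0)$, $(1,0,1)$ and $(1,0,2)$. For all $L_1,L_2,L_3$ and all $\nu,h,T$, system \eqref{sys} is $\linspan\{e_3,g\}$-approximately controllable in time $T$.
\end{cor}
\begin{proof}
The space $\sS$ contains $e_3$ and $g$, and it is graded. The three modes have different values of $k_3$, so each belongs to $\sS$. Together with $e_3$ they form a set $\CC\subset\sS$ that contains a roll and satisfies \eqref{L}. The proof of Theorem \ref{T:crit} gives $\sS=\TT$.
\end{proof}

The lower bound four concerns modes. If $L_1^{-2},L_2^{-2},L_3^{-2}$ are linearly independent over $\mathbb Q$, every eigenfunction of $A$ is a combination of modes with a single index. By Lemma \ref{L:nec}, the bound then holds for arbitrary eigenfunctions.

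The limit at the end of the proof of Theorem \ref{T:four} cannot be avoided. On each of the four edges of $\Omega$, the first two components of all fields in $\TT$ vanish. There the third component of $\BB(a,b)$ is $\partial_3(a_3b_3-\varpi)$, with $\varpi$ periodic. So the four circulations $\int u_3\,dx_3$ along the edges vanish on $\BB(\TT,\TT)$, as does the flux $\int_\Omega u_3$. These five functionals are linearly independent on $\TT$, and they vanish on modes with $k_3\ne0$. A set of modes for which $\bigcup_j\GG^j$ contains \emph{every} mode must therefore have five elements with $k_3=0$, and at least one with $k_3\neq0$. Six is the exact minimum: by \eqref{parity}, it is enough to add $\cos(\pi x_1/L_1)\cos(\pi x_2/L_2)e_3$ and $\cos(2\pi x_1/L_1)e_3$ to $\CC_4$.

Theorem \ref{T:crit} is a statement about controllability. Its control spaces do not depend on $\nu$, but its proof uses $\nu>0$, and we do not claim that all the sets it covers are $({\tt L},\D(A))$-saturating. We also leave open whether \eqref{L} is sufficient for a set of modes that contains neither a roll nor both polarizations of an index without zero entries. Adding any one roll to such a set makes the theorem applicable.

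\end{document}
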